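# Memory-Bounded Learning of Adequate Action Models for Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

An action model is adequate if it is sound and suffices for planning, and such a model can be far smaller than the true dynamics. This paper asks whether a small adequate model can be learned in a small memory, and shows that in general it cannot. For every fixed $k\ge3$, there are domains on $n$ Boolean variables that have an adequate model of $O(n)$ productions with at most $k$ variables each, but in which mistake-bounded planning requires $n^k/\mathrm{polylog}(n)$ bits. This is tight up to polylogarithmic factors, and a learner with $n^{k-\varepsilon}$ bits needs $2^{n^{\Omega(1)}}$ interactions to find its first sound plan. In contrast, $O(n^2\log n)$ bits suffice when a *complete* model of the same size exists. For unions of general basis hypotheses, the gap between the two cases is exponential. The lower bounds are unconditional and apply to randomized learners that design their own experiments.

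## 1 Introduction

An agent that plans does not need to know everything that its actions do. Mehta, Tadepalli, and Fern [7] made this precise with the notion of an *adequate* model, a sound but partial model that solves every solvable problem of interest. Extending work on STRIPS operators [11], they showed that an agent can plan with polynomially many mistakes whenever some union of basis hypotheses from a polynomial-sized set $\mathcal U$ is adequate. Their learner starts with all of $\mathcal U$ and deletes what experience refutes. Later version-space methods also represent all the models that remain possible [1].

Much of the appeal of an adequate model is that a small agent can hold one in a complicated world. Yet the learner of [7] keeps a bit for every candidate rule, however few rules it ultimately needs. This raises a question that appears not to have been studied: can an agent that is just large enough to use an adequate model also learn one? It could try the small models one at a time, but that takes exponentially many mistakes.

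We first show that a small memory suffices when the world itself is simple. If the true transition function is a union of $m$ basis hypotheses, then a learner that stores $m\log|\mathcal U|$ transitions makes polynomially many mistakes on solvable problems (Theorem 2). Our main result is that this fails when the union is only adequate. A learner with $|\mathcal U|^{1-\varepsilon}$ bits may then need $|\mathcal U|^{\Omega(m)}$ interactions, so that enumeration is optimal up to the constant in the exponent (Theorem 3). For sets of productions with at most $k$ variables each, the concrete hypothesis space of [7], we determine the memory needed for polynomial learning to be $n^k$ up to polylogarithmic factors (Lemma 6.1 and Theorem 4).

The hard domains are deterministic, fully observable, strongly connected, and efficiently simulable, and all their problems have short plans. They are hard because actions sometimes succeed in circumstances that the adequate model does not cover, and these accidental successes persist on every time scale. We isolate this phenomenon in a probing game, analyze the game, and then embed it in planning domains.

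## 2 Probing with Bounded Memory

This section introduces the game behind our lower bounds. A player searches for a hidden set whose elements always pass a test, among decoys that pass it for a while. All logarithms are to base 2.

**Definition 2.1.** *Let $1\le r\le m\le w$, where $w$ is a power of two. Let $\mathbb F$ be the field of order $w$, fix distinct $\alpha_1,\dots,\alpha_m\in\mathbb F$, and put $E=[m]\times\mathbb F$. A* password *$z\in\mathbb F^r$ lists the coefficients of a polynomial $f_z$ of degree less than $r$. Its* codeword *is $Y(z)=\{(i,f_z(\alpha_i)):i\in[m]\}\subseteq E$.*

These $w^r$ sets form a Reed–Solomon code. By interpolation, any $r$ elements of $E$ lie in at most one codeword, and a uniformly random codeword contains a given set of $j\le r$ elements with probability at most $w^{-j}$.

**Definition 2.2.** *The* probing game *of depth $d\ge1$ and density $p\le1/2$ has rounds $t=0,\dots,2^d-1$. A codeword $X$ is drawn uniformly. For every dyadic interval $I=\{i2^h,\dots,(i+1)2^h-1\}$ of rounds with $1\le h\le d$, an independent* decoy set *$R_I$ contains each element of $E$ independently with probability $p$. Put*
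$$W_t=X\cup\bigcup_{I\ni t}R_I .$$
*The pair $(X,W)$ is* clean *if no $W_t$ contains a codeword other than $X$.*

*A* player *has a finite set $\Sigma$ of states. In round $t$, it chooses a finite list of elements of $E$ as a function of $t$ and its state. It probes them in order, stopping at the first one outside $W_t$. Its next state is a function of $t$, its state, and the number of successful probes. It* wins *by entering a distinguished absorbing state, different from its initial state. It may do so only in a round whose successful probes include a whole codeword.*

A stretch of rounds is described by its matrix of transition probabilities on $\Sigma$. We study how this matrix changes when more elements are made to pass the test throughout the stretch. Write $\|H\|_\sigma$ for the $\ell_1$ norm of row $\sigma$ of a matrix $H$.

**Definition 2.3.** *A* kernel *$F$ assigns a row-stochastic $\Sigma\times\Sigma$ matrix $F(P)$ to every $P\subseteq E$. For $C,X\subseteq E$, put*
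$$\Delta_CF(P)=\sum_{B\subseteq C}(-1)^{|C\setminus B|}F(P\cup B),\qquad \rho_jF(P,X)=\sum_{C\subseteq X,\ |C|\ge j}\Delta_CF(P).$$
*A* $j$-packing *is a family $\mathcal X$ of subsets of $E$ such that every set of size $j$ lies in at most one member. Define*
$$\mathrm{lev}_j(F)=\max_{P,\sigma}\sum_{|C|=j}\|\Delta_CF(P)\|_\sigma,\qquad \mathrm{tail}_j(F)=\max_{P,\sigma,\mathcal X}\ \sum_{X\in\mathcal X}\|\rho_jF(P,X)\|_\sigma ,$$
*where $\mathcal X$ ranges over $j$-packings.*

Note that $\mathrm{lev}_0(F)=1$. By Möbius inversion, for each $P$ the matrices $\Delta_CF(P)$ are the unique ones satisfying
$$F(P\cup X)=\sum_{C\subseteq X}\Delta_CF(P)\quad\text{for all }X\subseteq E.\tag{1}$$

**Lemma 2.1.** *Let $F(P)$ be the player's transition matrix in round $t$ when $W_t=P$. Then $\mathrm{lev}_j(F)\le2$ and $\mathrm{tail}_j(F)\le2$ for all $j\ge1$.*

*Proof.* Fix $P$ and $\sigma$. Let $C_i$ consist of the first $i$ distinct elements of the player's list that lie outside $P$, for as many $i\ge0$ as this is defined. When $W_t=P\cup X$, the next state $\tau_i$ depends only on the largest $i$ with $C_i\subseteq X$. Thus, row $\sigma$ of $F(P\cup X)$ is
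$$\mathbf e_{\tau_0}+\sum_{i\ge1}\mathbf 1[C_i\subseteq X]\,(\mathbf e_{\tau_i}-\mathbf e_{\tau_{i-1}}),$$
where $\mathbf e_\tau$ is a unit vector. This is the expansion (1), and it has at most one term of each size, of norm at most 2. The terms with $i\ge j$ telescope to a vector of norm at most 2, which vanishes unless $C_j\subseteq X$. At most one member of a $j$-packing contains $C_j$. $\square$

**Lemma 2.2.** *For kernels $F$ and $G$, let $FG$ be the kernel $P\mapsto F(P)G(P)$. For all $j\ge1$,*
$$\mathrm{tail}_j(FG)\le\mathrm{tail}_j(F)+\sum_{i=0}^{j-1}\mathrm{lev}_i(F)\,\mathrm{tail}_{j-i}(G).$$

*Proof.* Expand $F(P\cup X)$ by (1). In the term indexed by $B$, expand $G(P\cup X)$ around the larger set $P\cup B$. This gives
$$FG(P\cup X)=\sum_{B\subseteq X}\ \sum_{B'\subseteq X\setminus B}\Delta_BF(P)\,\Delta_{B'}G(P\cup B).$$
By the uniqueness of (1), $\Delta_C(FG)(P)$ is the sum of the terms with $B\cup B'=C$. Splitting the terms with $|B|+|B'|\ge j$ according to whether $|B|\ge j$ yields
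$$\rho_j(FG)(P,X)=\rho_jF(P,X)\,G(P\cup X)+\sum_{B\subseteq X,\ |B|<j}\Delta_BF(P)\ \rho_{j-|B|}G(P\cup B,X\setminus B).$$
Take the norm of row $\sigma$ and sum over $X$ in a $j$-packing $\mathcal X$. Right multiplication by a stochastic matrix does not increase this norm, so the first term contributes at most $\mathrm{tail}_j(F)$. A fixed $B$ of size $i<j$ contributes at most
$$\sum_{\tau}\big|\Delta_BF(P)_{\sigma\tau}\big|\sum_{X\in\mathcal X,\ X\supseteq B}\|\rho_{j-i}G(P\cup B,X\setminus B)\|_\tau .$$
The sets $X\setminus B$ in the inner sum form a $(j-i)$-packing, so this is at most $\|\Delta_BF(P)\|_\sigma\,\mathrm{tail}_{j-i}(G)$. Summing over $B$ completes the proof. $\square$

The next lemma is the only one that uses the memory bound. However large the levels of a kernel have become, adding one decoy set brings them back under control.

**Lemma 2.3.** *Suppose $|\Sigma|\le2^\kappa$ with $\kappa\ge2$, and put $\gamma=2\sqrt{\kappa mw}/p$. For a kernel $F$ and a decoy set $R$, let $\bar F(P)=\mathbb E\,F(P\cup R)$. Then $\mathrm{tail}_j(\bar F)\le\mathrm{tail}_j(F)$ and $\mathrm{lev}_j(\bar F)\le\gamma^j$ for all $j\ge1$.*

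*Proof.* The first claim follows from $\rho_j\bar F(P,X)=\mathbb E\,\rho_jF(P\cup R,X)$ and the triangle inequality.

For the second, $R\cup B$ is distributed as $R$ conditioned on $R\supseteq B$. Hence, $\bar F(P\cup B)=\mathbb E\big[F(P\cup R)\prod_{e\in B}\mathbf 1[e\in R]/p\big]$. With $\xi_e=\mathbf 1[e\in R]/p-1$, it follows that
$$\Delta_C\bar F(P)=\mathbb E\Big[F(P\cup R)\prod_{e\in C}\xi_e\Big].$$
Fix $P$ and $\sigma$. For each state $\tau$, let $\phi_\tau(\xi)=\sum_{|C|=j}\pm\prod_{e\in C}\xi_e$, where the sign of each term is that of $\Delta_C\bar F(P)_{\sigma\tau}$. Then
$$\sum_{|C|=j}\|\Delta_C\bar F(P)\|_\sigma=\mathbb E\sum_\tau F(P\cup R)_{\sigma\tau}\,\phi_\tau(\xi)\le\mathbb E\max_\tau|\phi_\tau(\xi)|\le2\max_\tau\|\phi_\tau(\xi)\|_{L^\kappa},$$
where the last step uses $|\Sigma|^{1/\kappa}\le2$.

Let $\xi'$ be an independent copy of $\xi$. The coordinates of $\xi'$ are independent with mean zero and $\phi_\tau$ is multilinear, so $\phi_\tau(\xi)=\mathbb E_{\xi'}\phi_\tau(\xi-\xi')$. By Jensen's inequality, $\|\phi_\tau(\xi)\|_{L^\kappa}\le\|\phi_\tau(\xi-\xi')\|_{L^\kappa}$. Now condition on the magnitudes $|\xi_e-\xi'_e|\le1/p$. Then $\phi_\tau(\xi-\xi')$ is a multilinear polynomial of degree at most $j$ in independent uniform signs, with at most $(mw)^j$ coefficients of magnitude at most $p^{-j}$. The hypercontractive inequality states that $\|f\|_{L^\kappa}\le(\kappa-1)^{j/2}\|f\|_{L^2}$ for every polynomial $f$ of degree at most $j$ in such signs [9, Theorem 9.21]. Thus, $\mathrm{lev}_j(\bar F)\le2(\kappa mw)^{j/2}p^{-j}\le\gamma^j$. $\square$

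**Theorem 1.** *Let the player have at most $2^\kappa$ states, where $\kappa\ge2$. Suppose that $dp\le1$ and $\eta=(2/p)\sqrt{\kappa m/w}\le1/2$. The probability that the player wins or that $(X,W)$ is not clean is at most*
$$\delta=\eta+3^d(2\eta)^r+2^{d+1}w^r(dp)^{m-r}.$$

*Proof.* Let $F_{\{t\}}$ be the kernel of round $t$. For a dyadic interval $I$ with halves $I_0$ and $I_1$, let $F_I=\overline{F_{I_0}F_{I_1}}$. By the independence of the decoy sets, $F_I(P)$ is the transition matrix over $I$ given that $X$ and the decoy sets of the intervals strictly containing $I$ have union $P$.

As $\gamma\ge2$, Lemmas 2.1 and 2.3 give $\mathrm{lev}_j(F_I)\le\gamma^j$ for every $I$. We claim that $\mathrm{tail}_j(F_I)\le3^h(2\gamma)^j$ when $|I|=2^h$ and $j\ge1$. For $h=0$, this follows from Lemma 2.1. If it holds for $h$, then Lemmas 2.2 and 2.3 bound the tail for $h+1$ by
$$3^h(2\gamma)^j\Big(1+\sum_{i=0}^{j-1}2^{-i}\Big)\le3^{h+1}(2\gamma)^j .$$

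Let $F$ be the kernel of the whole game and $\sigma$ the initial state. Note that $\eta=\gamma/w$. By (1) and the two properties of the code,
$$\mathbb E_X\|F(X)-F(\varnothing)\|_\sigma\le\sum_{j=1}^{r-1}w^{-j}\,\mathrm{lev}_j(F)+w^{-r}\,\mathrm{tail}_r(F)\le2\eta+3^d(2\eta)^r .$$
Replacing $X$ by $\varnothing$ therefore changes the winning probability by at most half of this quantity. After the replacement, a win requires some codeword to consist entirely of decoys in some round, which has probability at most $2^dw^r(dp)^m$. Finally, every codeword other than $X$ has more than $m-r$ elements outside $X$, so $(X,W)$ fails to be clean with probability at most $2^dw^r(dp)^{m-r}$. Adding these bounds gives at most $\delta$. $\square$

### 2.1 A Comparison with Other Memory Bounds

Raz [10] proved that learning parity from random examples needs quadratic memory or exponentially many examples. Brown, Bun, and Smith [3] showed that learning a sparse classifier can need much more memory than storing it, with a bound that decays inversely with the number of examples. In both results, the learner cannot choose its data, and the memory bound is at most the size of the target times the size of an example. For adaptive queries, Blanchard [2] and Yu and Blanchard [12] prove strong tradeoffs for convex feasibility, where memory quadratic in the size of a solution suffices for a polynomial number of queries. Theorem 4 below concerns an adaptive learner, withstands superpolynomially many interactions, and gives a nearly tight threshold that can be an arbitrarily high power of the sizes of the model and of an observation.

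The proof of Theorem 1 borrows three ideas. Resampling on nested time scales appears in [2]. Hypercontractive $\ell_1$ bounds on Fourier levels are central to the streaming bound of Kapralov and Krachun [5]. Splitting a product where the degree reaches a threshold follows Forbes and Kelley [4]. Here these ideas combine so that the level bounds are restored at every scale, and doubling the number of rounds costs only a factor of 3 in the tail bound.

## 3 Planning Components

We use the setting of [7]. A domain has $n$ variables with values in $D$, a state space $S=D^n$, a set $A$ of actions, and a transition function $T$, viewed as a subset of $S\times A\times S$. A problem $(s_0,g)$ consists of a state and a goal. A plan for it is a sequence of states and actions from $s_0$ to a state satisfying $g$, and it is *sound* if all its transitions lie in $T$. A transition can be written in $\beta=2n\lceil\log|D|\rceil+\lceil\log|A|\rceil$ bits.

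**Definition 3.1.** *A model $M\subseteq T$ is* adequate *for a goal language if every problem in that language with a sound plan has a plan within $M$. It is* complete *if $M=T$. A* basis *$\mathcal U$ is a collection of deterministic sets of transitions, called basis hypotheses.*

A model $M\subseteq T$ that connects every state to every other is adequate for all goal languages. This will be the case in our lower bounds.

**Definition 3.2.** *A* $(b,Q)$-learner *has a memory of $b$ bits and receives a sequence of problems. On each problem, the simulator is placed in $s_0$. The learner makes at most $Q$ simulator calls and then answers with a plan or with failure. Each move is a function of its memory, the current problem, and the current state. Its new memory is a function of the same data and the outcome of the move. These functions are arbitrary, may be randomized, and may depend on the index of the problem and the number of calls made on it. A* mistake *is any answer to a solvable problem other than a sound plan for it.*

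This is the mistake-bounded planning framework of [7] with a limit on memory. Computation within a move, including planning, is free, and the learner need not represent a model at all. Throughout the paper, all problems posed are solvable. In upper bounds, $\ell$ is a known bound on the length of a shortest plan for each problem within the adequate model.

Two baselines follow directly. Each holds a set of basis hypotheses and executes the first shortest plan within their union, recomputing it at every step. It answers with this plan if all predictions are correct.

- The learner of [7] starts with $\mathcal U$ and deletes the hypotheses responsible for a wrong prediction. It uses $O(|\mathcal U|)$ bits and makes at most $|\mathcal U|$ mistakes.
- If a union of $m$ basis hypotheses is adequate, a learner can enumerate the $m$-tuples. It moves on after a wrong prediction or when there is no plan of length at most $\ell$. It uses $O(m\log|\mathcal U|)$ bits and makes at most $|\mathcal U|^m$ mistakes.

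## 4 Learning When the World Is Simple

This section shows that few mistakes and little memory are compatible when the true dynamics have a short description. The learner follows the halving algorithm [6] and need not be over-general. When its model has no plan, it tests a random basis hypothesis against that model.

**Theorem 2.** *Suppose that some union of members of $\mathcal U$ is adequate and that $T$ belongs to a known class $\mathcal T$ of at least two transition functions. There is a $(b,\ell)$-learner with $b=O(\beta\log|\mathcal T|+\log|\mathcal U|)$ that makes at most $|\mathcal U|\log|\mathcal T|$ mistakes in expectation.*

*Proof.* Algorithm 1 retains only $Z$, $u$, and a flag. It recomputes $\hat T$ and $\pi$ as needed, breaking ties in a fixed order.

---

**Algorithm 1** LOW-MEMORY LEARNING SCHEMA

```
 1: Z ← ∅                                   // Stored transitions
 2: for each problem (s0, g) do
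 3:     T̂ ← plurality vote of the members of 𝒯 that contain Z
 4:     if T̂ has a plan of length at most ℓ then
 5:         π ← the first such plan
 6:     else
 7:         u ← a uniformly random member of 𝒰
 8:         π ← the first path from s0 of length at most ℓ whose last
                transition is in u − T̂ and whose others are in T̂
                (empty if there is none)
 9:     execute the actions of π, stopping at any transition outside T̂
10:     if such a transition was observed then add it to Z
11:     if line 5 was used and Z is unchanged then answer π
12:     else signal failure
```

---

A transition outside $\hat T$ belongs to at most half of the functions that contain $Z$. Hence, $Z$ grows at most $\log|\mathcal T|$ times. If line 5 is used, then a mistake occurs only if $Z$ grows.

Otherwise, take a plan of length at most $\ell$ within the adequate model. It has a first transition outside $\hat T$, and this transition lies in a basis hypothesis $u^*\subseteq T$. With probability $1/|\mathcal U|$, line 7 selects $u^*$, and then the path in line 8 exists. Either its execution leaves $\hat T$ early, or it reaches the last transition, which lies in $u^*\subseteq T$ and is therefore observed. In both cases, $Z$ grows. Thus, the expected number of mistakes is at most $|\mathcal U|$ times the expected final size of $Z$. $\square$

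If a union of $m$ basis hypotheses is complete, then we may take $|\mathcal T|\le|\mathcal U|^m$. The learner then uses $O(\beta m\log|\mathcal U|)$ bits and makes at most $m|\mathcal U|\log|\mathcal U|$ mistakes in expectation.

## 5 Learning When Only the Adequate Model Is Simple

We now embed the probing game in a planning domain. The round number becomes a clock in the state, which makes the domain deterministic and stationary. A failed probe advances the clock. The adequate model does not have to describe either the failures or the successes of decoys.

**Definition 5.1.** *A* lock *for the parameters $(r,m,w,d)$ has states, actions, a goal $g$, and distinct* rest states *$s^0,\dots,s^{2^d-1}$ that do not satisfy $g$. A public rule gives every state-action pair a* nominal successor*, and gives some pairs an element of $E$ that they* probe*. An* attempt at time $t$ *is a path that starts at $s^t$, follows nominal successors, and satisfies $g$ at most in its last state. For every codeword $X$ and every sequence $W=(W_t)$ of supersets of $X$, the lock has a transition function $T_{X,W}$. Two conditions are required.*

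① *On a state-action pair in an attempt at time $t$, $T_{X,W}$ yields the nominal successor, unless the pair probes an element outside $W_t$. In that case, it* jams *and yields $s^{(t+1)\bmod2^d}$.*

② *Every attempt that reaches $g$ probes all the elements of some codeword.*

**Lemma 5.1.** *Fix a lock and let $p$ be a power of $1/2$. Suppose that Theorem 1 applies with $\kappa=b+d+1$ and gives $\delta\le1/5$. Pose the problems $(s^{j(Q+1)},g)$ for $0\le j<\lfloor2^d/(Q+1)\rfloor$. For every $(b,Q)$-learner, there is a clean pair $(X,W)$ such that, with probability at least $3/4$, none of the answers is a sound plan in $T_{X,W}$. Moreover, $W_t$ is computed from $t$ by a circuit of size polynomial in $mw$, $d$, and $\log(1/p)$.*

*Proof.* We may assume that $Q+1\le2^d$. Fix the learner's random choices. We build a player that starts problem $j$ in round $j(Q+1)$ and simulates the learner using the public rule, making a probe whenever the learner's action does.

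- If a probe fails, the player reports the jam to the learner and resumes in the next round from the next rest state.
- If the simulator reaches $g$, the player wins, as ② permits.
- If the learner answers with a plan, the player takes its first goal state and the last rest state before that. If the pairs between these states probe a whole codeword, the player probes one such codeword and wins if all the probes succeed.
- After an answer that does not lead to a win, the player idles until the next problem.

A problem involves at most $Q$ jams, so it is answered before the next one begins. Between rounds, the player stores the learner's memory and either the number of calls made or the fact that it is idle. It has at most $2^b(Q+2)+1\le2^\kappa$ states. By ①, the simulation is faithful until the player wins.

Suppose that $(X,W)$ is clean and an answer is a sound plan. The segment that the player examines starts at some $s^t$ and contains no jam. By ①, it is an attempt whose probes all lie in $W_t$. By ②, they include a codeword, and by cleanliness the only codeword they can include is $X$. Probes of $X$ always succeed, so the player wins. By Theorem 1, with probability at least $4/5$ the pair is clean and the player does not win, and then no answer is sound.

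To make $W$ succinct, we use Nisan's generator [8]. For $\omega\ge d$, it maps a seed of $O(\omega d)$ bits to $2^d$ blocks of $\omega$ bits, each computable from the seed and its index in time polynomial in $\omega$. An automaton with $2^\omega$ states that reads the blocks in order distinguishes them from uniform blocks with advantage at most $2^{-\omega}$.

Let block $t$ supply the decoy sets of the intervals that begin at $t$. For fixed $X$, the event that the pair is clean and the player does not win is decided by an automaton that stores $t$, the player's state, the $d$ current decoy sets, and a flag. Since $\eta\le1/2$ implies $\kappa\le w$, some $\omega=O(dmw\log(1/p))$ with $\omega\ge5$ suffices. The event then has probability at least $4/5-2^{-5}>3/4$ over $X$ and the seed. This holds for every fixing of the learner's random choices, so by averaging, some $X$ and some seed have the required property. $\square$

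**Theorem 3.** *For every $\varepsilon\in(0,1/2]$, there is a $c>0$ with the following property. For every sufficiently large power of two $w$ and every integer $m$ with $1/c\le m\le w^c$, there is a basis $\mathcal U$ of $mw+1$ polynomially computable hypotheses over transitions of $O(m\log^2w)$ bits. For every $(b,Q)$-learner with $b\le|\mathcal U|^{1-\varepsilon}$, there are a domain and a fixed sequence of problems such that:*

1. *a union of $m+1$ basis hypotheses is contained in $T$ and connects any two states in $O(m\log w)$ steps;*
2. *with probability at least $3/4$, the first $\lfloor|\mathcal U|^{cm}/(Q+1)\rfloor$ answers are all mistakes.*

*Proof.* Put $c=\varepsilon^2/8192$ and
$$r=\lfloor\varepsilon m/64\rfloor,\qquad d=\lfloor(\varepsilon r\log w)/16\rfloor,\qquad p=2^{-\lceil(\varepsilon\log w)/8\rceil}.$$
Identify $D=\mathbb F$ with $\{0,\dots,w-1\}$. The variables are a stage $h$, a password $z\in\mathbb F^r$, and $d$ clock variables that spell $t$ in binary, with nonzero values read as 1. In $s^t$, the clock holds the bits of $t$ and all other variables are 0. The goal is $h=m$. There are three kinds of actions, each having no effect outside the cases listed.

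- Reset sets $h=0$.
- Set$(\nu,v)$ gives variable $\nu$ the value $v$ if $h=m$, or if $h=0$ and $\nu$ is a password variable.
- Try, when $h<m$, probes $(h+1,f_z(\alpha_{h+1}))$. Its nominal effect is to increment $h$. It has this effect if the element lies in $W_t$, and it jams otherwise.

Condition ① is immediate. Condition ② holds because the password is frozen while $h$ climbs from 0 to $m$.

Let $u_0$ contain all transitions of Reset and Set. For $e\in E$, let $u_e$ contain the nominal transitions of Try that probe $e$. These hypotheses form $\mathcal U$. The model $u_0\cup\bigcup_{e\in X}u_e$ is contained in $T_{X,W}$. It connects any two states: reset, enter the password of $X$, try $m$ times, and then set all the variables, with $h$ last.

It remains to bound $\delta$. For large $w$, we have $\kappa\le4mw^{1-\varepsilon}$ and $m\le w^{\varepsilon/32}$, so
$$\eta\le8mw^{-3\varepsilon/8}\le w^{-\varepsilon/4}/2 .$$
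As $3^d\le w^{\varepsilon r/8}$, the second term of $\delta$ is at most $w^{-\varepsilon r/8}$. Further, $d\le m\log w\le w^{\varepsilon/16}$, so $dp\le w^{-\varepsilon/16}$ and $(dp)^{m-r}\le w^{-\varepsilon m/32}\le w^{-2r}$. The third term is therefore at most $2w^{-15r/16}$. Hence, $\delta\le1/5$ for large $w$, and Lemma 5.1 applies. Finally, $d\ge(\varepsilon^2m\log w)/4096$ and $|\mathcal U|\le w^2$, so $2^d\ge|\mathcal U|^{cm}$. $\square$

For example, let $m=\log w$. Polynomial bounds on $Q$ and on the expected number of mistakes require more than $|\mathcal U|^{1-\varepsilon}$ bits. Were a model of the same size complete, Theorem 2 would need only $\mathrm{polylog}|\mathcal U|$ bits.

## 6 The Memory Threshold for Action Productions

This section treats the hypothesis space $k$-SAP of [7] over Boolean variables. A *production* "act : pre $\to$ post" represents the transitions in which the action is taken in a state satisfying the conjunction pre, the literals in post are made true, and nothing else changes. A $k$-SAP model is a union of productions that mention at most $k$ variables each. We fix $k\ge3$, and constants may depend on it.

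**Lemma 6.1.** *If $|A|\ge2$ and some $k$-SAP model is adequate, then there is a deterministic $(O(n^k\log|A|),\ell)$-learner that makes $O(|A|n^k)$ mistakes.*

*Proof.* Order the actions. For each of the $O(n^k)$ patterns "pre $\to$ post", store one action, initially the first. Plan with the resulting productions as in Section 3. After a wrong prediction, advance the action of a responsible pattern, and discard the pattern if no action remains. A sound production is never passed over. Thus, every pattern of the adequate model remains available with some action, and a plan of length at most $\ell$ always exists. Each mistake advances a pattern. $\square$

For a matching lower bound, we need a lock whose adequate model consists of small productions. It must keep the password fixed throughout a successful attempt, and it must lead to the goal from every state. We obtain both properties by having the agent evaluate a monotone circuit one node at a time. Let $w=q^k$, where $q$ is a power of two, and view each field element as $k$ *digits* in $[q]$, obtained by splitting its binary coordinates into blocks.

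The circuit has two inputs for each bit of the password, one for each value. An input assignment is *consistent* if no pair has both members 1. It *spells* a password if every pair has exactly one member 1. There is an output $x_{i,j,v}$ for each $i\in[m]$, $j\in[k]$, and $v\in[q]$. On a consistent assignment, it evaluates to 1 exactly when the assignment spells a password $z$ and digit $j$ of $f_z(\alpha_i)$ is $v$.

Such a circuit needs only $O(mr\log^2w+mq)$ AND and OR nodes of fan-in and fan-out at most two. Indeed, each bit of $f_z(\alpha_i)$ is a parity of password bits, and each digit is decoded with $O(q)$ gates. We push negations to the inputs, conjoin each output with the test that every pair contains a 1, and reduce fan-out by trees of one-input OR nodes. These steps increase the size by a constant factor.

Extend this acyclic graph as follows. Add a node $l_{i,v}$ with the single predecessor $x_{i,1,v}$, and a node $o_i$ whose predecessors are $l_{i,v}$ for all $v$. Add a binary AND tree over $o_1,\dots,o_m$ with root $\mathit{open}$. Every node has at most two successors.

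The domain has a Boolean variable for each node, a *key* $y_{i,v}$ for each $l_{i,v}$, a clock of $d$ bits, and padding variables to bring the total to $n$. The goal is $\mathit{open}=1$. In $s^t$, the clock is $t$ and all other variables are 0. Each of the following *public* productions has its own action, which has no effect when the precondition fails.

- **Enter.** An input may be set to 1 if its partner is 0.
- **Evaluate.** An AND node may be set to 1 if all its predecessors are 1. An OR node may be set to 1 if a predecessor is 1, with one production per predecessor.
- **Load.** $x_{i,1,v}=1\to l_{i,v}=1,\ y_{i,v}=1$.
- **Confirm.** $l_{i,v}=1,\ y_{i,v}=0\to o_i=1$.
- **Clear.** A node may be set to 0 if all its successors are 0. Clearing $l_{i,v}$ also sets $y_{i,v}=0$.
- **Edit.** If $\mathit{open}=1$, any one variable may be set to either value.

These productions mention at most three variables each. In addition, there are actions $\mathrm{Try}_1,\dots,\mathrm{Try}_m$. To the element $e=(i,v_1,\dots,v_k)\in E$ we associate the production
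$$\mathrm{Try}_i:\quad y_{i,v_1}=1,\ x_{i,2,v_2}=1,\ \dots,\ x_{i,k,v_k}=1\ \to\ y_{i,v_1}=0,$$
which mentions exactly $k$ variables. We say that $e$ is *presented* to $\mathrm{Try}_i$ when this precondition holds.

Nominally, $\mathrm{Try}_i$ probes the first presented element and applies its production, and it does nothing if none is presented. In $T_{X,W}$, if an element of $X$ is presented, then its production is applied. Otherwise, $\mathrm{Try}_i$ has its nominal effect unless it probes an element outside $W_t$, where $t$ is the clock, in which case it jams. Let $M_X$ consist of the public productions and the $m$ productions associated with $X$.

**Lemma 6.2.** *$M_X$ has $O(n)$ productions, one per action. It is contained in $T_{X,W}$ and connects any two states in $O(n)$ steps.*

*Proof.* The count and the containment follow from the construction, because $X$ has one element for each $i$. From any state, clear all nodes in reverse topological order, which also clears the keys. Enter the password of $X$ and evaluate the circuit. For each $i$, load the key of the first digit, apply $\mathrm{Try}_i$, and confirm. Evaluate the AND tree, and then edit the variables to their desired values, with $\mathit{open}$ last. $\square$

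**Lemma 6.3.** *The construction is a lock.*

*Proof.* Edit never fires during an attempt, so the clock is constant. The following invariants hold in a rest state and are preserved by every other production:

- The inputs are consistent.
- An AND node with value 1 has all its predecessors 1, and any other non-input node with value 1 has some predecessor 1.
- If $y_{i,v}=1$, then $l_{i,v}=1$.

By induction along the graph, every circuit node with value 1 evaluates to 1 on the current inputs. Hence, whenever $l_{i,v}=1$, the inputs spell a password $z$. An action changes at most one input, whereas different passwords differ in at least two. Thus, $z$ cannot change while $l_{i,v}$ remains 1. Moreover, the only element that can be presented to $\mathrm{Try}_i$ is $(i,f_z(\alpha_i))$. Together with $X\subseteq W_t$, this proves ①.

For ②, suppose that an attempt reaches $\mathit{open}=1$, so that every $o_i$ is 1. Fix $i$ and consider the last step at which $o_i$ changed from 0 to 1. At that step, $l_{i,v}=1$ and $y_{i,v}=0$ for some $v$. The node $l_{i,v}$ cannot be cleared afterward, because its successor $o_i$ stays 1.

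The last step at which $l_{i,v}$ changed from 0 to 1 also set $y_{i,v}=1$. Between these two steps, $y_{i,v}$ became 0 while $l_{i,v}$ stayed 1, which only $\mathrm{Try}_i$ can bring about. From that action until the end, $l_{i,v}=1$, so the action probed $(i,f_z(\alpha_i))$ for the final password $z$. As this holds for every $i$, the attempt probed all of $Y(z)$. $\square$

**Theorem 4.** *For every $k\ge3$, there is a $c>0$ such that the following holds for all sufficiently large $n$ and all integers $3\le r\le n^{1/3}$. For every $(b,Q)$-learner with*
$$b\le\frac{c\,n^k}{r^{k+3}\log^{k+1}n},$$
*there are a domain with $n$ Boolean variables and $O(n)$ actions, and a fixed sequence of problems with a single-literal goal, such that:*

1. *$T$ is computed by a circuit of size polynomial in $n$;*
2. *a $k$-SAP model of $O(n)$ productions is contained in $T$ and connects any two states in $O(n)$ steps;*
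3. *with probability at least $3/4$, the first $\lfloor2^r/(Q+1)\rfloor$ answers are all mistakes.*

*Proof.* Take $d=r$ and $m=(k+3)r\lceil\log n\rceil$. Let $p$ be the power of $1/2$ in $(1/(4r),1/(2r)]$. For $q\le n$, the construction uses at most $K(mr\log^2n+mq)$ variables before padding, where $K\ge1$ depends only on $k$. Let $q$ be the largest power of two not exceeding $n/(2Km)$. Since $mr\log^2n=o(n)$, the construction fits in $n$ variables. Also, $m\le w=q^k\le n^k$.

The bound on $b$ in the statement is at least $cn/\log^{k+1}n$, which exceeds $r+1$ for large $n$. Thus, $\kappa=b+r+1$ is at most twice that bound, and
$$\eta^2\le\frac{64r^2\kappa m}{w}=O\Big(\frac{\kappa\,r^{k+3}\log^{k+1}n}{n^k}\Big)=O(c).$$
Choose $c$ so that $\eta\le1/16$. As $dp\le1/2$,
$$\delta\le\frac1{16}+\Big(\frac38\Big)^r+2^{2r+1}n^{-3r}\le\frac15 .$$
The theorem follows from Lemmas 5.1, 6.2, and 6.3. $\square$

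Taking $r=\lceil\log^2n\rceil$ shows that polynomial bounds on $Q$ and on the expected number of mistakes require $\Omega(n^k/\log^{3k+7}n)$ bits. Lemma 6.1 achieves such bounds with $O(n^k\log n)$ bits. For fixed $\varepsilon\in(0,1]$, taking $r=\lfloor n^{\varepsilon/(k+4)}\rfloor$ shows that a learner with $n^{k-\varepsilon}$ bits and polynomial $Q$ makes $2^{\Omega(n^{\varepsilon/(k+4)})}$ mistakes. If instead a model of $O(n)$ productions is complete, then Theorem 2 needs only $O(n^2\log n)$ bits for every fixed $k$.

The same threshold governs planned exploration [7] on the clean domains of this family, when the cost is the number of simulator calls. An explorer that starts in $s^0$ and outputs a model adequate for the goal thereby yields a sound plan for the first problem. Theorem 4 with $Q=2^r-1$ therefore applies to it. With $O(n^k\log n)$ bits, an explorer can run the learner of Lemma 6.1 on the goal $\mathit{open}=1$, always from its current state, and reach the goal in polynomially many steps. At that moment, the inputs spell the password of $X$, by cleanliness and the proof of Lemma 6.3, and the explorer can output $M_X$.

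## 7 Conclusion

The main contribution of the paper is to separate the memory needed to hold an adequate model from the memory needed to learn one. On solvable problems, an agent can succeed by keeping track of the candidate rules, or by keeping enough observations to pin down the true dynamics. When both are too large, the existence of a small adequate model does not rescue it, even if that model is an ordinary set of STRIPS operators with negative preconditions allowed.

Several questions remain. Our bounds for productions leave a polylogarithmic gap and do not cover $k\le2$. Theorem 2 bounds memory and mistakes but not computation, and it would be useful to match it using only a planner for the given hypothesis space. Finally, the hard domains contain accidental regularities of all durations. This suggests looking for conditions on how quickly an unsound rule is exposed under which a small adequate model can be learned in a small memory.
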